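# Approximation Thresholds and Greedy Dataset Selection for Private Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who can afford $k$ out of many privatized datasets can score each bundle by a deterministic equivalent of its high-dimensional Bayes risk. Finding a good bundle is harder, because datasets need not have diminishing returns: *(i)* one source can resolve the collinearity of another; *(ii)* it can explain signal that acts as noise for another; *(iii)* it can make the learner's own samples more informative. We determine exactly what these effects cost. Let $\tau$ bound the signal-to-noise ratio of a privatized source label, and let $\nu$ bound the variance inflation factors of the sources. Unless $\mathrm P=\mathrm{NP}$, the best fraction of the optimal risk reduction that can be guaranteed in polynomial time is, up to an arbitrarily small constant,
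$$\min\Big\{1-\frac1{\sqrt e},\ \frac1{\nu(1+\tau)}\Big\}.$$
The guarantee is uniform over the dimension, sample sizes, model shifts and target covariance, and the algorithm reads only the diagonal of each source covariance. Greedy selection attains the threshold when $\nu(1+\tau)\le 1+e^{-1/2}$, and it always attains at least $1-1/e$ times the threshold. The constant $1-1/\sqrt e$ replaces the classical $1-1/e$ because of the learner's own data.

## 1 Introduction

Which $k$ of the datasets on offer should a learner buy? Kovačević, Cyffers, Sarao Mannelli and Mondelli (2026) gave a way to evaluate any proposed answer in advance. For linear regression with covariate shift, model shift and differentially private sources, they expressed the limiting risk of a weighted ridge estimator through population quantities and found its Bayes-optimal tuning. They then added sources greedily according to the predicted risk, with good empirical results.

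The usual justification of greedy selection is submodularity, which guarantees a fraction $1-1/e$ of the optimal gain (Nemhauser et al., 1978). Variance reduction is known not to be submodular under correlated features. In high dimension it fails even when all covariances are diagonal. The information in a sample is divided by the current prediction error on its distribution, so each purchase raises the value of the data already held. We exhibit two sources that each deliver only about $29\%$ of their joint gain. Privacy noise limits this feedback between sources, since it puts a floor under their prediction errors. It does not limit the feedback through the learner's own, unprivatized data. This leads to our question:

> *How much of the value of the best $k$ private datasets can an efficient buyer secure, and is greedy selection enough?*

We answer it for the Bayes-tuned deterministic equivalent, with arbitrary sample sizes and covariances that need not commute.

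- **Exact approximation threshold.** We give a polynomial-time algorithm whose ratio is arbitrarily close to $\min\{1-e^{-1/2},1/(\nu(1+\tau))\}$. We show that any larger ratio is NP-hard, for every $\nu\ge1$ and $\tau>0$ (Theorem 1).
- **Greedy selection.** The greedy rule has ratio at least $\min\{1-e^{-1/2},(1-e^{-1})/(\nu(1+\tau))\}$ (Theorem 2). It therefore meets the threshold when the sources are sufficiently private and weakly collinear.
- **The role of the target's data.** In a range of parameters where the threshold is $1-e^{-1/2}$, it rises to $1-e^{-1}$ for a buyer who owns no samples (Proposition 1).

## 2 Related work

**Dataset selection and experimental design.** Our objective comes from Kovačević et al. (2026), who do not study the quality or complexity of the selection step. Wu et al. (2026) study when mixing datasets improves statistical rates. If the prediction errors in the deterministic equivalent are frozen, selection becomes Bayesian A-optimal design. Greedy guarantees for that problem rest on approximate submodularity (Das and Kempe, 2011; Bian et al., 2017; Chamon and Ribeiro, 2017; Harshaw et al., 2019; Thiery and Ward, 2022).

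These guarantees deteriorate as the experiments become informative. For instance, with an identity prior and information matrices $J_c$, Chamon and Ribeiro obtain the ratio $1-e^{-\alpha}$ with $\alpha^{-1}=\operatorname{cond}(\Sigma_1)(1+k\max_c\|J_c\|)$. This tends to zero as the budget or the sample sizes grow, whereas our ratios depend on neither. More recently, Mussmann (2026) bounded the risk, rather than the gain, of greedy design. All these design results concern information matrices that add, which is not the case here.

**Coverage problems.** Feige (1998) proved that $1-1/e$ is the threshold for maximum coverage. Dudycz et al. (2020) and Barman et al. (2021) found tight ratios, expressed through Poisson variables, for concave coverage objectives. We borrow their Poisson comparison and the form of label cover that they use. Our rounding step combines the concave Poisson relaxation of Dughmi et al. (2011) with pipage rounding (Ageev and Sviridenko, 2004). The coverage objectives in these works are submodular. Our new ingredients are a reduction of the matrix fixed point to a scalar equation, an interpolation inequality for that equation, and instances showing that the resulting losses are unavoidable.

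## 3 Preliminaries

**Linear model.** Client $1$ is the target and $\mathcal A=\{2,\dots,C\}$ is the set of sources. Client $c$ has $n_c\ge0$ samples from a linear model with feature covariance $\Sigma_c\succeq0$ and regression vector $\beta_c=\beta+r_c\delta_c\in\mathbb R^d$. Here $r_1=0$, and $\beta,\delta_2,\dots,\delta_C$ are independent standard Gaussian vectors. The label noise has variance $s_c^2>0$, which for a source includes the privacy noise. This is the model of Kovačević et al. (2026) after multiplying their covariances by $r_\beta^2/d$ and setting $r_c=r_{\delta_c}/r_\beta$. We work in a basis in which $\Sigma_1=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

**Deterministic equivalent.** Let $L_c$ map $(\beta,\delta_2,\dots,\delta_C)$ to $\beta_c$, and let $S_c=L_c^\top\Sigma_cL_c$. For $A\subseteq\mathcal A$, let $m(A)=(m_1,\dots,m_C)$ be the unique positive solution (Lemma 1) of
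$$m_c=s_c^2+\operatorname{Tr}(S_cP),\qquad P=\Big(I+\sum_{b\in A\cup\{1\}}\frac{n_b}{m_b}S_b\Big)^{-1}.\tag{1}$$
The target's test error is $T(A):=m_1(A)$, and its excess risk is $T(A)-s_1^2$.

This is the direction-averaged deterministic equivalent of Kovačević et al. at their Bayes-optimal parameters. In their notation, $1+e_c=m_c/s_c^2$, and the identities at the end of their Appendix B.1 give $\mathcal B+\mathcal V=s_1^2e_1$. Privatizing the features only replaces $\Sigma_c$ and $s_c^2$ by effective values that do not depend on $A$, so our results cover that case too.

Replacing $(d,n_c,\Sigma_c)$ by $(Ld,Ln_c,\Sigma_c\otimes I_L/L)$ leaves $m(A)$ unchanged. As $L\to\infty$, the Bayes test error for Gaussian data converges to $T(A)$ by the resolvent theorem of Wagner et al. (2012). Since the prior supplies a positive ridge, this does not require the condition $n_c>d$ of Kovačević et al., and we do not impose it. Our proofs use only (1).

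**Selection problem.** The gain of a bundle is $G(A):=T(\emptyset)-T(A)$. Given rational data $(n_c,\Sigma_c,r_c^2,s_c^2)_{c=1}^C$ and a budget $1\le k\le C-1$, the buyer maximizes $G(A)$ subject to $|A|\le k$. We write $A^*$ for a maximizer and $G^*=G(A^*)$.

**Assumptions.** Fix rational constants $\tau>0$ and $\nu\ge1$. For every source $c\in\mathcal A$ we assume
$$(1+r_c^2)\operatorname{Tr}\Sigma_c\le\tau s_c^2,\tag{A1}$$
$$\nu\,v^\top\Sigma_cv\ge(\Sigma_c)_{jj}\,v_j^2\qquad\text{for all }v\in\mathbb R^d,\ j\le d.\tag{A2}$$
Nothing is assumed about the target.

Assumption (A1) bounds the signal-to-noise ratio of one released label, and privacy enforces it. Labels in an interval of length $K$ have variance at most $K^2/4$. The Gaussian mechanism calibrated to this range for $\rho$-zero-concentrated differential privacy adds variance $K^2/(2\rho)$ (Bun and Steinke, 2016). One can then take $\tau=\rho/2$.

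For invertible $\Sigma_c$, (A2) says that the variance inflation factors $(\Sigma_c)_{jj}(\Sigma_c^{-1})_{jj}$ are at most $\nu$. Commuting covariances have $\nu=1$ in a common eigenbasis. By the Kantorovich inequality, sources with condition number at most $\chi$ satisfy (A2) with $\nu=(1+\chi)^2/(4\chi)$.

## 4 Theoretical results

Throughout, we set
$$\theta:=\frac1{\nu(1+\tau)},\qquad \kappa_0:=1-e^{-1/2}\approx0.393,\qquad \kappa^*:=\min\{\kappa_0,\theta\}.$$

### 4.1 The approximation threshold

**Theorem 1** (Threshold for private dataset selection). *Fix $\epsilon>0$ and consider instances satisfying (A1) and (A2).*

*(i) A deterministic polynomial-time algorithm returns a set $A$ with $|A|\le k$ and $G(A)\ge(\kappa^*-\epsilon)G^*$. It uses only the diagonal entries of the source covariances.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $G(A)\ge(\kappa^*+\epsilon)G^*$. This remains true when all covariances are positive definite and all sample sizes and source model shifts are positive.*

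The threshold is constant until $\nu(1+\tau)$ reaches $1/\kappa_0\approx2.54$. For example, sources with condition number at most $4$ and privacy budget $\rho\le1$ admit the same ratio as sources with diagonal covariances and overwhelming noise. Beyond that point, less noise makes the data more valuable but lowers the share of this value that an efficient buyer can guarantee. In both regimes, reading the full covariance matrices does not improve the worst-case ratio.

*Idea of the proof.* We sandwich $T(A)$ between the roots of two scalar equations, in which each source adds a fixed precision to each coordinate. The added precisions in the two equations differ by the factor $\theta$. At a guessed error level, the scalar equation becomes a concave coverage condition. An interpolation inequality shows how much coverage is needed to reach a given level, and Poisson rounding supplies that much.

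For hardness, we first place the target at an interpolation threshold. Its error is then proportional to the square root of the fraction of weak features left uncovered, which turns Feige's $1/e$ into $1/\sqrt e$. A second construction gives each source confounding and background features. A source delivers its full information when many purchased sources share these features, and only a fraction $\theta$ of it when they do not. Details are in Appendices B.1 and B.2. ∎

**Remark 1.** The tight instances have $n_c<d$. If $n_c>d$ is required for all clients, part (i) still applies, and we prove hardness above $\min\{1-e^{-1},1/\nu\}$. We do not determine the exact threshold under that restriction. We also show that the remaining risk, unlike the gain, cannot be approximated within any constant factor unless $\mathrm P=\mathrm{NP}$. Both facts are proved at the end of Appendix B.2.

### 4.2 Greedy selection

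The greedy rule starts from $A=\emptyset$. It then adds, $k$ times, a source $c\notin A$ that minimizes $T(A\cup\{c\})$.

**Theorem 2** (Guarantee for greedy selection). *Under (A1) and (A2), the greedy set $A_k$ satisfies*
$$G(A_k)\ge\min\big\{1-e^{-1/2},\ (1-e^{-1})\theta\big\}\,G^*.$$

This ratio is always at least $(1-e^{-1})\kappa^*$, and it equals $\kappa^*$ when $\nu(1+\tau)\le1+e^{-1/2}$. For commuting covariances and $\tau=\rho/2$, the latter condition is $\rho\le2/\sqrt e\approx1.21$.

*Idea of the proof.* For a submodular gain, each step shrinks the gap to the optimum by a factor $1-1/k$. Here the quantity that shrinks at this rate is the *product* $T(T-t_\theta)$, where $t_\theta$ is the error of a weakened optimal bundle. When $t_\theta$ is small, the error itself decays at half the classical rate. See Appendix B.3. ∎

### 4.3 The role of the target's data

**Proposition 1** (Buyers without samples). *For instances with $n_1=0$, the approximation threshold is $1-e^{-1}$ if $\theta\ge4/5$, and it is $\theta$ if $\theta\le1/2$. In each case, every smaller ratio is achievable in polynomial time and every larger ratio is NP-hard.*

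In particular, for $\theta\ge4/5$ the drop from $1-1/e$ to $1-1/\sqrt e$ is due entirely to the samples the buyer already owns. The proof is in Appendix B.4.

## 5 Concluding remarks

Private datasets can be strong complements, yet a constant fraction of the optimal gain can be secured efficiently. We have identified that fraction in terms of the collinearity of the sources and the noise in their released labels.

Besides the case in Remark 1, two questions remain open. One is the exact ratio of greedy selection when $\nu(1+\tau)>1+e^{-1/2}$. The other concerns the direction-aware deterministic equivalent used in the selection experiments of Kovačević et al. It conditions on the regression vectors and permits negative transfer, so our monotonicity arguments do not apply to it.

## A Technical preliminaries

Vector inequalities are coordinatewise. We write $\phi(z)=z/(1+z)$, and $N$ denotes a Poisson variable with mean $1$. For a family of vectors $x_c$, we write $x(A)=\sum_{c\in A}x_c$. We will use that every positive definite $P$ satisfies
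$$1/P_{jj}=\min\{v^\top P^{-1}v:\ v_j=1\}.\tag{2}$$

### A.1 Reduction to a scalar equation

Write (1) as $m=\Phi^A(m)$. The first lemma is the standard argument for interference functions (Yates, 1995).

**Lemma 1.** *If positive vectors satisfy $m\le\Phi^A(m)$ and $m'\ge\Phi^A(m')$, then $m\le m'$. The map $\Phi^A$ has a unique positive fixed point $m(A)$, which is nonincreasing in $A$. For every source, $s_c^2\le m_c(A)\le(1+\tau)s_c^2$.*

*Proof.* The map $\Phi^A$ is nondecreasing. For $a\ge1$ and $X\succeq0$ we have $(I+X/a)^{-1}\preceq a(I+X)^{-1}$, so
$$\Phi^A_c(am)\le a\,\Phi^A_c(m)-(a-1)s_c^2.\tag{3}$$
If $a=\max_cm_c/m'_c$ exceeded $1$, then $m\le\Phi^A(m)\le\Phi^A(am')<am'$ in every coordinate, a contradiction. This proves the comparison and uniqueness.

Since $0\preceq P\preceq I$, we have $s_c^2\le\Phi^A_c\le s_c^2+(1+r_c^2)\operatorname{Tr}\Sigma_c$. The iterates started at $(s_c^2)_c$ therefore increase to a fixed point, and (A1) gives the stated bounds. Finally, if $A\subseteq A'$, then $m(A')=\Phi^{A'}(m(A'))\le\Phi^A(m(A'))$, so $m(A')\le m(A)$. ∎

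For $t>0$ and $\ell\in(0,\infty)^d$, define
$$F(t,\ell):=\frac{s_1^2}t+\sum_{j=1}^d\frac{\lambda_j}{t\ell_j+n_1\lambda_j}.$$
As $t$ grows, $F$ decreases strictly from $\infty$ to $0$. Let $\Psi(\ell)$ be the root of $F(t,\ell)=1$. Then $\Psi$ is nonincreasing, and $\Psi(\ell)\le t$ if and only if $F(t,\ell)\le1$. For each source, define
$$J_c:=\frac{n_c\Sigma_c}{s_c^2},\qquad x_{cj}:=\frac{(J_c)_{jj}}{1+r_c^2(J_c)_{jj}}.$$

**Lemma 2.** *There are vectors $\ell(A)$ such that $T(A)=\Psi(\ell(A))$ and*
$$\ell(A\cup\{c\})\ge\ell(A)+\theta x_c\quad(c\notin A),\qquad \mathbf 1+\theta x(A)\le\ell(A)\le\mathbf 1+x(A).$$

*Proof.* Let $q_c=n_c/m_c(A)$. Set $\ell_j(A)=1/P_{jj}-q_1\lambda_j$, where $j$ indexes the $\beta$ block. The equation for $m_1$ becomes
$$T(A)=s_1^2+\sum_j\frac{\lambda_j}{\ell_j(A)+n_1\lambda_j/T(A)},\tag{4}$$
which says that $F(T(A),\ell(A))=1$. Applying (2) and minimizing first over the $\delta_c$ blocks gives
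$$\ell_j(A)=\min_{v\in\mathbb R^d:\,v_j=1}\Big\{\|v\|^2+q_1\sum_{i\ne j}\lambda_iv_i^2+\sum_{c\in A}Y_c(q_c,v)\Big\},\tag{5}$$
where $Y_c(q,v)=\min_w\{\|w\|^2+q(v+r_cw)^\top\Sigma_c(v+r_cw)\}$.

The scalar analogue of $Y_c$ is $\psi_c(a)=\min_{w\in\mathbb R}\{w^2+a(1+r_cw)^2\}=a/(1+r_c^2a)$. It is increasing and satisfies $\psi_c(\theta a)\ge\theta\psi_c(a)$. By (A2) and Lemma 1, every $v$ with $v_j=1$ satisfies
$$Y_c(q_c,v)\ge\psi_c\big(q_c(\Sigma_c)_{jj}/\nu\big)\ge\psi_c\big(\theta(J_c)_{jj}\big)\ge\theta x_{cj}.$$
Adding $c$ to $A$ does not decrease any $q_b$, by Lemma 1. Hence it does not decrease any existing term in (5), and it adds a term of size at least $\theta x_{cj}$. This proves the first inequality. Since $\ell(\emptyset)=\mathbf 1$, the lower bound follows by induction.

For the upper bound, take $v$ to be the $j$th coordinate vector and restrict $w$ to its multiples. Then $Y_c(q_c,v)\le\psi_c(q_c(\Sigma_c)_{jj})\le x_{cj}$. ∎

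### A.2 An interpolation inequality

For given $t$ and $\ell$, and any $y\ge0$, we can write
$$F(t,\ell+y)=\frac{s_1^2}t+\sum_j\frac{w_j}{1+b_jy_j},\qquad w_j=\frac{\lambda_j}{t\ell_j+n_1\lambda_j},\quad b_j=\frac t{t\ell_j+n_1\lambda_j}.\tag{6}$$

**Lemma 3.** *Let $x\ge0$, $t_0=\Psi(\ell)$ and $\Psi(\ell+x)\le t_1\le t_0$. Let $\kappa\in[0,1]$ and $t=(1-\kappa)t_0+\kappa t_1$. With $w_j,b_j$ as in (6),*
$$\frac{s_1^2}t+\sum_jw_j\Big(1-\kappa+\frac\kappa{\sqrt{1+b_jx_j}}\Big)^2\le1.\tag{7}$$
*Moreover, with $\gamma=(1-\kappa)t/t_0$,*
$$\gamma F(t,\ell)+(1-\gamma)F(t,\ell+x)\le1.\tag{8}$$

*Proof.* Put $D_j(u)=u\ell_j+n_1\lambda_j$ and $p_j=1/(1+b_jx_j)$. Represent the noise by an index $0$, with $\lambda_0=s_1^2$, $D_0(u)=u$ and $p_0=1$. All sums below include this index.

The function $u/D_j(u)$ is nondecreasing and $t_1\le t$, so $t_1/D_j(t_1)\le b_j$ for $j\ge1$. Consequently,
$$\sum_j\frac{\lambda_j}{D_j(t_0)}=1,\qquad \sum_j\frac{\lambda_jp_j}{D_j(t_1)}\le F(t_1,\ell+x)\le1.$$
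Let $a_j=D_j(t_1)/D_j(t_0)\in[t_1/t_0,1]$. As $D_j$ is affine, $D_j(t)=(1-\kappa+\kappa a_j)D_j(t_0)$. Averaging the two displayed relations with weights $1-\kappa$ and $\kappa$ gives
$$\sum_j\frac{\lambda_j}{D_j(t)}B_j\le1,\qquad B_j:=(1-\kappa+\kappa a_j)\Big(1-\kappa+\frac{\kappa p_j}{a_j}\Big).$$
By Cauchy–Schwarz, $B_j\ge(1-\kappa+\kappa\sqrt{p_j})^2$, which proves (7).

Next, regard $B_j$ as an affine function of $p_j\in[0,1]$. Its value at $1$ is at least $1$, by the same inequality. Its value at $0$ is at least $(1-\kappa)(1-\kappa+\kappa t_1/t_0)=\gamma$. Hence $B_j\ge\gamma+(1-\gamma)p_j$, which proves (8). ∎

### A.3 Poisson rounding

**Lemma 4.** *For $z\ge0$,*
$$\mathbb E\,\phi(zN)\ge\max\Big\{\frac z{1+2z},\ (1-e^{-1})\frac z{z+4/5}\Big\}.\tag{9}$$
*For $0<\kappa\le\kappa_0$ and $\xi\ge0$,*
$$\mathbb E\,\phi(\kappa\xi N)\ge1-\Big(1-\kappa+\frac\kappa{\sqrt{1+\xi}}\Big)^2.\tag{10}$$

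*Proof.* The identity $\mathbb E[Nf(N)]=\mathbb Ef(N+1)$ and Jensen's inequality give
$$\mathbb E\phi(zN)=z\,\mathbb E\frac1{1+z(N+1)}\ge\frac z{1+2z}.$$
On $\{N\ge1\}$, the function $\phi(zN)=z/(z+1/N)$ is convex and decreasing in $1/N$. Also $\mathbb E[1/N\mid N\ge1]\le\frac12+\frac1{2(e-1)}<\frac45$. Conditional Jensen gives the second bound in (9).

For (10), let $\sigma(\xi)=1-(1+\xi)^{-1/2}$ and $z=\kappa\xi$. The right side equals $1-(1-\kappa\sigma(z/\kappa))^2$. Since $\sigma$ is concave with $\sigma(0)=0$, this is nondecreasing in $\kappa$ for fixed $z$. We may therefore take $\kappa=\kappa_0\in(0.393,0.394)$, for which $1-e^{-1}=\kappa(2-\kappa)$.

Assume $\xi>0$ and put $u=(1+\xi)^{-1/2}\in(0,1)$. Then $z=\kappa(1-u^2)/u^2$, and the right side of (10) is $\kappa(1-u)(2-\kappa+\kappa u)$. After clearing denominators, the first bound in (9) suffices if
$$(2-\kappa+\kappa u)(1-2\kappa)(1+u)\ge1-\kappa.$$
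For $u\ge0.6$, the left side is at least $1.84\cdot0.212\cdot1.6>0.62>1-\kappa$. The second bound in (9) suffices if
$$(2-\kappa+\kappa u)(0.8-\kappa)\,u\le2\kappa(1-\kappa).$$
For $u\le0.6$, the left side is at most $1.85\cdot0.407\cdot0.6<0.46<2\kappa(1-\kappa)$. ∎

**Lemma 5.** *Fix $\epsilon>0$. Given rationals $w_j,\xi_{cj}\ge0$, a deterministic polynomial-time algorithm finds a set $A$ of size $k$ such that, for every $B$ with $|B|\le k$,*
$$\sum_jw_j\,\phi(\xi_j(A))\ge(1-\epsilon)\sum_jw_j\,\mathbb E\,\phi(N\xi_j(B)).$$

*Proof.* We have $\phi(z)=\mathbb E[1-e^{-Sz}]$ for a standard exponential variable $S$. Round $S$ down to a finite grid containing $0$, obtaining $\tilde S$, and set $\tilde\phi(z)=\mathbb E[1-e^{-\tilde Sz}]$. Then
$$0\le\phi(z)-\tilde\phi(z)\le\min\{z\,\mathbb E[S-\tilde S],\ \mathbb E[1-\tilde S/S]\}.$$
Since $\phi(z)\ge\min\{z,1\}/2$, a grid depending only on $\epsilon$ gives $(1-\epsilon/3)\phi\le\tilde\phi\le\phi$.

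Index the pairs $(j,s)$, with $s$ in the grid, by $i$. Put $\omega_i=w_j\mathbb P(\tilde S=s)$ and $p_{ci}=1-e^{-s\xi_{cj}}$. On the polytope $\{z\in[0,1]^{\mathcal A}:\sum_cz_c=k\}$, define
$$g(z)=\sum_i\omega_i\Big(1-\prod_c(1-z_cp_{ci})\Big),\qquad H(z)=\sum_i\omega_i\big(1-e^{-\sum_cz_cp_{ci}}\big).$$
Then $g\ge H$ and $g(\mathbf 1_A)=\sum_jw_j\tilde\phi(\xi_j(A))$. We may assume $|B|=k$. From $\sum_{c\in B}p_{ci}\ge1-e^{-s\xi_j(B)}$ and $\mathbb Ee^{-aN}=\exp(-(1-e^{-a}))$, we get
$$H(\mathbf 1_B)\ge\sum_jw_j\,\mathbb E\,\tilde\phi(N\xi_j(B)).$$

Unless the objective vanishes identically, rescale so that $\max_c\sum_i\omega_ip_{ci}=1$. Now $H$ is concave, its partial derivatives lie in $[0,1]$, and its maximum is at least $1-e^{-1}$. Projected gradient ascent therefore finds a $(1-\epsilon/3)$-approximate maximizer in polynomially many steps.

Finally, $g$ is convex along any line that moves mass between two coordinates. While two fractional coordinates remain, move along their line to the better endpoint. After at most $C$ moves, we reach a vector $\mathbf 1_A$ without decreasing $g$. Evaluating these explicit functions and their gradients to inverse-polynomial accuracy costs at most a further factor $1-\epsilon/3$. ∎

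## B Main theoretical results

We write $T_0=T(\emptyset)=\Psi(\mathbf 1)$ and $x^*=x(A^*)$.

### B.1 Proof of Theorem 1(i)

We build a test for each error level and then search over levels. Assume $\epsilon<1/2$.

**Step 1: The test.** Given $t>0$, take $w_j,b_j$ from (6) with $\ell=\mathbf 1$. Apply Lemma 5 with $\xi_{cj}=\theta b_jx_{cj}$ to obtain a set $A$. Accept if $F(t,\mathbf 1+\theta x(A))\le1$. By Lemma 2, acceptance implies $T(A)\le t$.

**Step 2: Every level $t\ge t^\circ:=T_0-(1-2\epsilon)\kappa^*G^*$ is accepted.** This is immediate for $t\ge T_0$. Otherwise, $t=(1-\kappa)T_0+\kappa T(A^*)$ with $0<\kappa\le(1-2\epsilon)\kappa^*$.

Put $\sigma_j=1-(1+b_jx_j^*)^{-1/2}$ and $f(a)=1-(1-a)^2$. On $[0,1/2]$ we have $f'\ge1$ and $f(a)\le2a$, so $f((1-2\epsilon)a)\le(1-\epsilon)f(a)$. Lemma 5, the bound $\theta\ge\kappa^*$ and (10) give
$$\sum_jw_j\phi(\xi_j(A))\ge(1-\epsilon)\sum_jw_jf(\kappa^*\sigma_j)\ge\sum_jw_jf(\kappa\sigma_j).$$
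Therefore, by (6),
$$F(t,\mathbf 1+\theta x(A))\le\frac{s_1^2}t+\sum_jw_j(1-\kappa\sigma_j)^2\le1.$$
The last inequality is (7) with $x=x^*$ and $t_1=T(A^*)$. This choice is allowed because $\Psi(\mathbf 1+x^*)\le T(A^*)$, by Lemma 2.

**Step 3: Bisection.** From (4), Lemma 2 and $s_1^2\le T(\{c\})\le T_0$, we obtain
$$G^*\ge\underline G:=\max_c\sum_j\Big(\frac{\lambda_j}{1+n_1\lambda_j/s_1^2}-\frac{\lambda_j}{1+n_1\lambda_j/s_1^2+\theta x_{cj}}\Big).$$
If $\underline G=0$, then $\lambda_jx_{cj}=0$ for all $c,j$, and $G\equiv0$ by Lemma 2. Otherwise $\underline G$ is a positive rational of polynomial bit length.

Bisect the interval $[s_1^2,\,s_1^2+\operatorname{Tr}\Sigma_1]$, lowering the upper endpoint on acceptance and raising the lower endpoint on rejection. The upper endpoint is always an accepted level. The lower endpoint never exceeds $t^\circ$, by Step 2. After polynomially many steps the interval has length at most $\epsilon\underline G$. The set found at its upper endpoint then has gain at least $(\kappa^*-3\epsilon)G^*$. Rescaling $\epsilon$ completes the proof. ∎

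### B.2 Proof of Theorem 1(ii)

We use two known hardness results.

*Maximum coverage* (Feige, 1998, proof of Theorem 5.3). For every $\epsilon>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which any $k$ sets leave a fraction at least $e^{-1}-\epsilon$ uncovered.

*Hypergraph label cover* (Barman et al., 2021, Proposition 3.2 of the arXiv version). An instance consists of a regular $h$-uniform hypergraph $(U,\mathcal H)$ and maps $\pi_{f,u}:[L]\to[R]$ for $u\in f\in\mathcal H$. Fix $h\ge2$, $\delta>0$ and a sufficiently large $R$. It is NP-hard to distinguish the following cases.

- YES: some labeling $a:U\to[L]$ makes the $h$ values $\pi_{f,u}(a(u))$, $u\in f$, equal on every edge $f$.
- NO: under every labeling, at most a fraction $\delta$ of the edges have two of these values equal.

Let $1/\epsilon$ be a large integer. Constants in $O(\cdot)$ depend only on $\nu$ and $\tau$. In both reductions, a source is specified by a nonzero matrix $J_c$. We set $r_c=0$, $s_c^2=1$, $n_c=\lceil\operatorname{Tr}J_c/\tau\rceil$ and $\Sigma_c=J_c/n_c$, so (A1) holds. Writing $P$ for the $\beta$ block, we have
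$$P^{-1}=I+\frac{n_1}{m_1}\Sigma_1+\sum_{c\in A}\frac{J_c}{m_c},\qquad m_c=1+\frac{\operatorname{Tr}(J_cP)}{n_c}\in[1,1+\tau].$$

**Step 1: Hardness above $1-e^{-1/2}$.** Given nonempty sets $Z_c\subseteq[p]$, take $d=p+1$ and
$$\Sigma_1=\operatorname{diag}\big(1,\ \epsilon^2I_p/p\big),\quad n_1=1,\quad s_1^2=\epsilon^4,\quad J_c=(1+\tau)\epsilon^{-2}\operatorname{diag}(0,\mathbf 1_{Z_c}).$$
The target thus has exactly as many samples as strong features. All matrices are diagonal, so (A2) holds.

Let $u(A)$ be the fraction of $[p]$ left uncovered by $A$, and write $T=T(A)$. The strong feature contributes $T/(1+T)$ to (4), so
$$\frac{T^2}{1+T}=\epsilon^4+\frac{\epsilon^2}p\sum_{j\in[p]}\frac1{\ell_j+\epsilon^2/(pT)}.$$
Here $\ell_j=1$ for uncovered $j$, and $\ell_j\ge\epsilon^{-2}$ for covered $j$. It follows that $T^2/(1+T)\le\epsilon^2u(A)+2\epsilon^4$ and $T(T+\epsilon^2)\ge\epsilon^2u(A)$. Hence
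$$T(A)=\epsilon\sqrt{u(A)}+O(\epsilon^2),\qquad G(A)=\epsilon\big(1-\sqrt{u(A)}+O(\epsilon)\big).\tag{11}$$
Suppose an algorithm has a fixed ratio above $1-e^{-1/2}$, and take $\epsilon$ small. Whenever a cover exists, the algorithm returns a set with $u(A)<e^{-1}-\epsilon$. It therefore decides Feige's problem.

Formula (11) also gives the example in the introduction. Two sources covering complementary halves each yield about $1-1/\sqrt2$ of their joint gain.

**Step 2: The second construction.** Take a label cover instance with $h=\epsilon^{-4}$ and $\delta=\epsilon^{17}$, and let $D$ be its degree. Set
$$k=|U|,\qquad K=D\epsilon^{-2},\qquad M=K^2\epsilon^{-3}.$$
A vector $v\in\mathbb R^d$ has a target coordinate $y_u$ for each vertex $u$. For each $(f,b)\in\mathcal H\times[R]$, it also has a confounding coordinate $z_{f,b}$ and a background block $w_{f,b}\in\mathbb R^M$. Let $\Sigma_1$ be the projection onto the target coordinates, and let $n_1=0$ and $s_1^2=1$. Then $G(A)=\sum_u(1-P_{uu})$.

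There is one source $c=(u,a)$ for each vertex and label. With $b_f=\pi_{f,u}(a)$, define
$$v^\top J_cv=\frac\epsilon\nu\,y_u^2+\alpha\sum_{f\ni u}(y_u-Kz_{f,b_f})^2+\epsilon^3\sum_{f\ni u}\|w_{f,b_f}\|^2,\qquad\alpha=\frac{\epsilon(1-1/\nu)}D.$$
The construction has polynomial size. The background part of $\operatorname{Tr}J_c$ is $\epsilon^3DM=DK^2$, and the rest is at most $\epsilon(1+K^2)$. Thus
$$\epsilon^3DM/n_c=\tau-O(\epsilon).\tag{12}$$

We check (A2). The diagonal entry at $y_u$ is $\epsilon$, and the form is at least $\epsilon y_u^2/\nu$. The diagonal entry at $z=z_{f,b_f}$ is $\alpha K^2$, and the form is at least
$$\min_y\Big\{\frac\epsilon\nu y^2+\alpha(y-Kz)^2\Big\}=\frac{\epsilon/\nu}{\epsilon/\nu+\alpha}\,\alpha K^2z^2\ge\frac{\alpha K^2z^2}\nu.$$
For the remaining coordinates, (A2) is immediate.

**Step 3: Completeness.** In a YES instance with satisfying labeling $a$, take $A=\{(u,a(u)):u\in U\}$. Each background block in use is shared by $h$ sources. The diagonal entries of $P$ on it are therefore at most $(1+\tau)/(h\epsilon^3)=O(\epsilon)$. Using $P\preceq I$ on the other coordinates, we get $m_c\le\bar m$ for all $c\in A$, where $\bar m=1+O(\epsilon)$.

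The inverse of the target block of $P$ is obtained by minimizing $v^\top P^{-1}v$ over $z$ and $w$. All $h$ sources on an edge use the same confounding coordinate. Hence this inverse is at least $I+Q/\bar m$, where
$$y^\top Qy=\frac\epsilon\nu\|y\|^2+\alpha\sum_{f\in\mathcal H}\sum_{u\in f}(y_u-\bar y_f)^2$$
and $\bar y_f$ is the mean of $y$ on $f$. We have $0\preceq Q\preceq\epsilon I$. Since $|\mathcal H|=kD/h$, we also have $\operatorname{Tr}Q\ge k\epsilon(1-1/h)$. Therefore
$$G^*\ge\frac{\operatorname{Tr}Q}{\bar m+\epsilon}\ge k\epsilon\,(1-O(\epsilon)).\tag{13}$$

**Step 4: Soundness.** Let $|A|\le k$ and $A_u=\{a:(u,a)\in A\}$. Call an edge $f$ *shared* if $\pi_{f,u}(A_u)$ and $\pi_{f,u'}(A_{u'})$ intersect for some distinct $u,u'\in f$.

In a NO instance, at most a fraction $2\epsilon^3$ of the edges are shared. Indeed, at most $k\epsilon^7$ vertices have $|A_u|>\epsilon^{-7}$, and by regularity they meet at most a fraction $h\epsilon^7=\epsilon^3$ of the edges. Now label each vertex independently and uniformly from $A_u$, or arbitrarily if $A_u$ is empty. Each remaining shared edge receives two equal values with probability at least $\epsilon^{14}$. These edges thus form a fraction at most $\delta\epsilon^{-14}=\epsilon^3$.

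We next show that any $A$ with at most this fraction of shared edges has small gain. Call $u$ *good* if $|A_u|\le\epsilon^{-2}$ and at most $\epsilon D$ of its edges are shared. By Markov's inequality, at most $3k\epsilon^2$ vertices are not good.

Let $u$ be good and $c=(u,a)\in A$. For an unshared edge $f\ni u$, the block $w_{f,b_f}$ is used only by purchased sources at $u$. The diagonal entries of $P$ on this block are then at least $1/(1+\epsilon^3|A_u|)\ge1/(1+\epsilon)$. By (12),
$$m_c\ge1+\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\epsilon^3DM}{n_c}=1+\tau-O(\epsilon).$$

Define a test vector $v$ as follows. Set $y_u=1$. Set $z_{f,b}=1/K$ for all unshared $f\ni u$ and $b\in\pi_{f,u}(A_u)$. Set all other coordinates to zero. Then $\|v\|^2\le1+D\epsilon^{-2}/K^2\le1+\epsilon^2$. Purchased sources at other vertices have $v^\top J_cv=0$, and those at $u$ have $v^\top J_cv\le\epsilon/\nu+\epsilon^2$. By (2),
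$$1-P_{uu}\le\frac1{P_{uu}}-1\le\epsilon^2+|A_u|\,\epsilon\,(\theta+O(\epsilon)).$$
Each vertex that is not good contributes at most $1$ to the gain. Summing over all vertices gives
$$G(A)\le k\epsilon\,(\theta+O(\epsilon)).\tag{14}$$

Suppose an algorithm has a fixed ratio above $\theta$, and take $\epsilon$ small. By (13) and (14), on a YES instance it returns a set for which more than a fraction $2\epsilon^3$ of the edges are shared. No such set exists in a NO instance, so the algorithm decides label cover.

**Step 5: Removing degeneracies.** Build either instance with $(1-\epsilon)\tau$ in place of $\tau$, and let $\eta>0$ be small. If $n_1=0$, first set $s_1^2=1/\eta$, which does not change $G$. Now perturb the instance: add $\eta I$ to every covariance, set $r_c=\eta$ for every source, and raise $n_1$ to $d+1$ if it was zero. Assumption (A2) is preserved, and (A1) holds for a sufficiently small inverse polynomial $\eta$.

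Let $\tilde\Phi^A$ be the perturbed map. The covariances, the sample sizes and the numbers $1/s_c^2$ are polynomially bounded. By the resolvent identity, there is a polynomially bounded $B$ such that $|\tilde\Phi^A_c(m)-\Phi^A_c(m)|\le\eta Bs_c^2$ whenever $m\ge(s_b^2)_b$. With $a=1+\eta B$, inequality (3) gives $\tilde\Phi^A(am(A))\le am(A)$. Lemma 1 then gives $\tilde m(A)\le am(A)$, and symmetrically $m(A)\le a\tilde m(A)$.

Consequently $P$, and with it $G(A)$, changes by at most $\eta$ times a polynomial, uniformly in $A$. An inverse polynomial $\eta$ preserves the gain estimates in (11), (13) and (14). ∎

**Proof of the claims in Remark 1.** In Step 1, the optimal excess risk is $O(\epsilon^2)$ when a cover exists, and it is at least $\epsilon/2$ in the other case. This rules out a constant-factor approximation of the risk.

If we set $n_1=0$ in Step 1, then (4) gives
$$G(A)=\epsilon^2\big(1-u(A)+O(\epsilon^2)\big),\tag{15}$$
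so any ratio above $1-e^{-1}$ is NP-hard. In this instance and in that of Step 2, increase each source's $n_c$ beyond $d$ while keeping $J_c$ fixed. Estimates (13) and (15) still hold. Step 4, using only $m_c\ge1$, gives (14) with $1/\nu$ in place of $\theta$. Step 5 then makes $n_1>d$ as well. ∎

### B.3 Proof of Theorem 2

Assume $G^*>0$, and let $t_\theta=\Psi(\mathbf 1+\theta x^*)$.

**Step 1: A contracting potential.** Let $A$ be the current greedy set, and suppose that $t_0:=T(A)>t_\theta$. Put $\ell=\ell(A)$ and $B=A^*\setminus A$. By Lemma 2, $\ell+\theta x(B)\ge\mathbf 1+\theta x^*$. Hence $\Psi(\ell+\theta x(B))\le t_\theta$, and in particular $B\neq\emptyset$.

Choose $t\in[t_\theta,t_0]$ such that
$$t(t-t_\theta)=(1-1/k)\,t_0(t_0-t_\theta).$$
Apply Lemma 3 with $x=\theta x(B)$ and $t_1=t_\theta$. Here $1-\kappa=(t-t_\theta)/(t_0-t_\theta)$, so $\gamma=1-1/k$. By (6), the function $y\mapsto F(t,\ell)-F(t,\ell+y)=\sum_jw_j\phi(b_jy_j)$ is nonnegative and subadditive. Since $|B|\le k$, some $c\in B$ satisfies
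$$F(t,\ell+\theta x_c)\le\Big(1-\frac1k\Big)F(t,\ell)+\frac1kF(t,\ell+\theta x(B))\le1,$$
where the last inequality is (8). Lemma 2 gives $T(A\cup\{c\})\le t$, and the greedy choice does at least as well.

Thus $T(T-t_\theta)_+$ shrinks by a factor $1-1/k$ at each step, and it stays zero once it vanishes. After $k$ steps,
$$T(A_k)\,\big(T(A_k)-t_\theta\big)_+\le e^{-1}\,T_0(T_0-t_\theta).\tag{16}$$

**Step 2: Comparison of $t_\theta$ with the optimum.** For $q>0$, the condition $q\le1/\Psi(\ell)$ is equivalent to
$$q\le\Big(s_1^2+\sum_j\frac{\lambda_j}{\ell_j+n_1\lambda_jq}\Big)^{-1}.$$
Up to a constant factor, the right side is a weighted harmonic mean of positive affine functions of $(\ell,q)$, so it is jointly concave. The condition therefore defines a convex set, and $1/\Psi$ is concave. Together with Lemma 2, this gives
$$\frac1{t_\theta}\ge\frac{1-\theta}{T_0}+\frac\theta{T(A^*)}.$$
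Put $g=G^*/T_0\in(0,1)$ and $g_\theta=1-t_\theta/T_0$. The last inequality reads $g_\theta/(1-g_\theta)\ge\theta g/(1-g)$. Hence $g_\theta>0$ and
$$g/g_\theta\le g+(1-g)/\theta.\tag{17}$$

**Step 3: Conclusion.** Let $\bar\kappa=\min\{\kappa_0,(1-e^{-1})\theta\}$ and $\hat g=G(A_k)/T_0$. Suppose that $\hat g<\bar\kappa g$. By (17) and the weighted AM–GM inequality,
$$1-\hat g>1-\bar\kappa g\ge(1-\bar\kappa)^g,$$
$$1-\frac{\hat g}{g_\theta}>g(1-\bar\kappa)+(1-g)\Big(1-\frac{\bar\kappa}\theta\Big)\ge(1-\bar\kappa)^g\Big(1-\frac{\bar\kappa}\theta\Big)^{1-g}.$$
Since $(1-\bar\kappa)^2\ge e^{-1}$ and $1-\bar\kappa/\theta\ge e^{-1}$, multiplying gives $(1-\hat g)(1-\hat g/g_\theta)>e^{-1}$. This contradicts (16). ∎

### B.4 Proof of Proposition 1

When $n_1=0$, we have $\Psi(\ell)=s_1^2+\sum_j\lambda_j/\ell_j$. Lemma 2 then gives
$$\sum_j\lambda_j\,\phi(\theta x_j(A))\le G(A)\le\sum_j\lambda_j\,\phi(x_j(A)).$$
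Lemma 5, with $w_j=\lambda_j$ and $\xi_c=\theta x_c$, returns a set with $G(A)\ge(1-\epsilon)\sum_j\lambda_j\mathbb E\phi(\theta x_j^*N)$. By (9), $\mathbb E\phi(\theta xN)$ is at least $(1-e^{-1})\phi(x)$ when $\theta\ge4/5$, and at least $\theta\phi(x)$ when $\theta\le1/2$. This proves both guarantees.

The matching hardness results follow from (15) and from Steps 2–4 of Appendix B.2, whose instances have $n_1=0$. ∎
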